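# Recovering from Model Collapse: A Fisher-Rao Speed Limit and the Data Orderings That Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model retrained on its own samples at temperature $T<1$ can collapse onto a few of its $n$ outputs. Marchi, Silvestre, Gharesifard, and Tabuada proved convergence in the Fisher-Rao metric when the human-to-synthetic data ratio $\mu$ exceeds a threshold of order at least $n^2$. We determine how far the ratio and the convergence time can be improved when the trainer chooses the order of the human data.

Reordering alone steers every initial model exactly to the human distribution if and only if $\mu^{1-T}(1+\mu)^T>T^T(1-T)^{1-T}$. This condition involves neither $n$ nor the human distribution. The recovery time, however, cannot be made independent of the dimension. For every human distribution, we prove a lower bound on the Fisher-Rao error at time $t$ and construct orderings that attain it, to any accuracy and up to a dimension-free shift of time. The optimal error is an explicit function of the human probability of the $e^{\mu t}$ most likely outcomes.

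## I. Introduction

Text produced by generative models now enters the corpora on which their successors are trained. This feedback can destroy the diversity of the learned distribution, a failure known as model collapse [1]. Sampling with temperature is enough to cause it, even when all past data are kept [2].

Human data counteract the effect. Sufficient human-to-synthetic ratios were obtained in the Euclidean metric in [3]. The authors of [4] observed that Euclidean guarantees lose their meaning in high dimension, and proved a Fisher-Rao guarantee instead. The same vector field arises in the Pólya urn with wages of Gottfried and Grosskinsky [5]. They show that the equilibrium is unique for large ratios, and that every vertex has a stable equilibrium nearby for small ones. In all these works, the external data arrive with a fixed composition.

Other models suggest that timing and selection matter. Varying real-data fractions are studied without temperature in [6], [7], a two-stage curriculum for linear regression in [8], and a curation scheme inspired by boosting in [9]. To our knowledge, neither the smallest ratio nor the shortest time that permits recovery under temperature feedback has been determined.

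We find both by treating the composition of the incoming human data as a control input to the dynamics of [4]. The ratio and the temperature remain constant. Our lower bounds hold for every input, including the constant one used in [4]. Our constructions need only change the order in which a given human corpus is released.

## II. Notation and Preliminaries

### A. Notation

Let $\Delta^n\subset\mathbb R^n$ be the probability simplex, with vertices $e_1,\dots,e_n$. For a vector $x$ and an index set $A$, we write $x(A)=\sum_{i\in A}x_i$, and $x|_A$ for $x$ with its entries outside $A$ set to zero. Powers and inequalities of vectors are entrywise. As in [4], the Fisher-Rao distance is

$$d_{\rm FR}(x,y)=\arccos\sum_i\sqrt{x_iy_i}.$$

Put $\psi(r)=\arcsin\sqrt r$. Applying Cauchy-Schwarz on $A$ and on $A^c$ gives

$$d_{\rm FR}(x,y)\ge|\psi(x(A))-\psi(y(A))|,\tag{1}$$

with equality when $x_i/y_i$ is constant on each of the two sets.

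### B. Generative Models

We identify a model with its output distribution $\theta\in\Delta^n$. At temperature $T$, its samples have distribution

$$\tau(\theta)=\theta^a/\|\theta^a\|_1,\qquad a=1/T.$$

This formula is invariant under scaling, so we also apply it to vectors of counts.

### C. Iterative Training

Data accumulate, with $\mu>0$ human samples added per synthetic sample. If the human data added at time $t$ have composition $u(t)\in\Delta^n$, the mean dynamics are

$$\dot\theta=\tau(\theta)-\theta+\mu(u-\theta).\tag{2}$$

We call any measurable $u$ a *schedule*. The model of [3], [4] is the case $u\equiv p$, where $p$ is the human distribution, denoted $\theta_0$ there. It also has an additive perturbation, which we treat in the Appendix.

The dataset has size $L(t)=L_0e^{(1+\mu)t}$, in arbitrary units. The counts $N=L\theta$ satisfy

$$N(t)=N(0)+S(t)+H(t),\qquad S(t)=\int_0^tL\,\tau(N),\qquad H(t)=\mu\int_0^tL\,u.\tag{3}$$

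With $c=\mu/(1+\mu)$, the synthetic part $S$ has total $(1-c)(L-L_0)$, and the human part $H$ has total $c(L-L_0)$.

**Definition 1.** A schedule on $[0,t]$ is a *reordering* if $H(t)=c(L(t)-L_0)\,p$.

A reordering uses exactly the same human data as the constant schedule. A general schedule may also select its data. In both cases, the schedule may depend on $p$, $\theta(0)$, and the horizon $t$.

## III. Main Result

**Assumption 1.** We have $0<T<1$, $n\ge2$, and $p_1\ge\dots\ge p_n>0$.

**Definition 2.** The *critical ratio* $\mu_T$ is the positive root of

$$\mu^{1-T}(1+\mu)^T=T^T(1-T)^{1-T}.$$

It is convenient to set

$$r_*=\Big(\frac T{1+\mu}\Big)^{T/(1-T)}<1,\qquad m=\max_{r\ge0}\big(r-(1+\mu)r^a\big)=(1-T)r_*.\tag{4}$$

The maximum is attained at $r_*$, and $\mu>\mu_T$ is equivalent to $\mu>m$. In particular, $\mu_T<1-T$. For example, $\mu_{1/2}=(\sqrt2-1)/2$ and $\mu_{0.7}\approx0.10$.

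**Definition 3.** The *optimal error* at time $t$ is

$$D(t)=\sup_{\theta(0)\in\Delta^n}\ \inf_u\ d_{\rm FR}(\theta(t),p).$$

We write $D_{\rm ord}$ when the infimum is over reorderings, and $D_{\rm sel}$ when it is over all schedules.

For real $k\ge0$, let $P(k)=\sum_{i\le k}p_i$. For $x\in[0,1]$, let

$$F_{\rm ord}(x)=\psi(1-c+cx)-\psi(x),\qquad F_{\rm sel}(x)=\max\{\psi(1-c)-\psi(x),\,0\}.$$

Both functions are continuous and nonincreasing. They equal $\arctan\mu^{-1/2}$ at $0$ and vanish at $1$.

**Theorem 1 (optimal recovery curve).** *For every $\epsilon>0$ there is $C=C(\epsilon,\mu,T)$ with the following property. Let $(D,F)$ be either $(D_{\rm ord},F_{\rm ord})$ or $(D_{\rm sel},F_{\rm sel})$. If $\mu>\mu_T$, then for all $n$, all $p$, and all $t\ge C$,*

$$F\big(P(Ce^{\mu t})\big)-\epsilon\ \le\ D(t)\ \le\ F\big(P(e^{\mu t}/C)\big)+\epsilon.\tag{5}$$

*The lower bound holds for every $\mu>0$, and from every initial state with $\|\theta(0)\|_\infty\ge1/2$.*

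The condition on $\mu$ is also the exact condition for perfect recovery.

**Theorem 2 (critical ratio).** *If $\mu>\mu_T$, then from every $\theta(0)\in\Delta^n$ some reordering achieves $\theta(t)=p$ at a finite time $t$. If $\mu\le\mu_T$ and $\theta(0)=e_n$, then every schedule satisfies*

$$\theta_n(t)\ge\frac1{1+r_*}>\frac12\ge p_n\qquad\text{for all }t\ge0.$$

For comparison, the hypothesis of [4, Theorem 1] implies $\mu\ge2n^2/T$. Its conclusion is convergence to a ball around an equilibrium, which in general differs from $p$.

Some growth of $\mu$ with $n$ is necessary if the order is not controlled. Indeed, take $p$ uniform, $u\equiv p$, and $\theta(0)=e_1$. The other coordinates remain equal, so for fixed $\mu$ and large $n$ we have $\dot\theta_1>0$ at $\theta_1=(1-c)/2$. Hence $\theta_1$ never falls below this level.

The next result evaluates (5) for three families of distributions.

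**Proposition 1.** *Fix $\mu>\mu_T$ and $s>0$. For either pair $(D,F)$, the following limits hold as $n\to\infty$.*

1. *If $p_i\propto1/i$, then $D(s\mu^{-1}\log n)\to F(\min\{s,1\})$.*
2. *Let $p$ be uniform, or the law of a string of i.i.d. symbols from a fixed distribution. Let $\mathsf H$ be the Shannon entropy of $p$. Then $D(s\mathsf H/\mu)$ tends to $\arctan\mu^{-1/2}$ if $s<1$, and to $0$ if $s>1$.*

*Proof.* In the first case, $P(C^{\pm1}n^s)\to\min\{s,1\}$. In the second, $-\log p_i/\mathsf H\to1$ in probability under $p$. Thus $P(C^{\pm1}e^{s\mathsf H})$ tends to $0$ for $s<1$ and to $1$ for $s>1$. Apply (5) and let $\epsilon\to0$. ∎

For Zipf data, recovery therefore requires the dataset to grow by a factor $n^{1+1/\mu+o(1)}$ under reordering, and $n^{1/\mu+o(1)}$ under selection. In the second case, the error stays on a plateau and then drops abruptly, at growth factor $e^{(1+1/\mu+o(1))\mathsf H}$. None of these exponents depends on $T$.

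The plateau limits any extension of the convergence estimate in [4]. For uniform $p$ and no perturbation, that estimate gives $d_{\rm FR}(\theta(t),p)\le\frac\pi2\sqrt{e^{-\lambda(t-t_\kappa)}\log n}$, with $t_\kappa$ independent of $n$. At fixed $\mu$, our lower bound forces $\lambda=O(\log\log n/\log n)$ under every schedule.

The Euclidean metric misses this obstruction. For uniform $p$, Lemma 2 below achieves $\|\theta-p\|_2\le k^{-1/2}$ within time $O(1+\log k)$, for every $n\ge k$.

Theorems 1 and 2 concern the model at the end of a training run. In general, this cannot be strengthened to permanent recovery.

**Proposition 2.** *Let $\mu>0$ and $\omega(p)=\max_i ip_i$. For every $\epsilon>0$ there is $\omega_0(\epsilon,\mu,T)>0$ such that, if $\omega(p)\le\omega_0$, every solution of (2) satisfies*

$$\limsup_{t\to\infty}d_{\rm FR}(\theta(t),p)\ge\arctan\mu^{-1/2}-\epsilon.$$

*For $u\equiv p$, this limit superior is at most $\arctan\mu^{-1/2}$.*

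Zipf data have $\omega(p)\le1/\log n$, so Proposition 2 applies to them for large $n$.

## IV. Proof of the Main Result

We first show that synthetic data cannot spread over outcomes faster than $e^{\mu t}$. We then show that this rate can be reached.

Let $M=\|N\|_\infty$, and define a clock $\sigma$ by $d\sigma=L\,dt/\|N^a\|_1$. This is the deterministic form of Rubin's embedding of an urn [10]. It gives $dS_i=N_i^a\,d\sigma$. Since $\|N^a\|_1\le M^{a-1}L$, every schedule satisfies

$$dM\ge M^a\,d\sigma\ge M\,dt.\tag{6}$$

**Lemma 1.** *For $\epsilon\in(0,1)$ there are $s,K>0$, depending only on $\epsilon,\mu,T$, with the following property. For every schedule and every $t\ge s$, some set $A$ satisfies*

$$\sum_{i\in A}S_i(t)\ge(1-c-\epsilon)L(t),\qquad |A|\le\frac K{\|\theta(t-s)\|_\infty}\le\frac{Ke^{\mu t}}{\|\theta(0)\|_\infty}.$$

*Proof.* Define $s$ and $\gamma$ by $e^{-(1+\mu)s}=\epsilon/2$ and $\gamma^{a-1}=(a-1)\epsilon/2$. Let

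$$A=\{i:N_i(t)\ge\gamma M(t-s)\}.$$

The first inequality in (6) gives $\sigma(t)-\sigma(t-s)\le M(t-s)^{1-a}/(a-1)$. Counts are nondecreasing, so the synthetic data added outside $A$ during $[t-s,t]$ total at most

$$\sum_{i\notin A}N_i(t)^a\,\frac{M(t-s)^{1-a}}{a-1}\le\frac{\gamma^{a-1}}{a-1}L(t)=\frac\epsilon2L(t).$$

All synthetic data added in that interval total $(1-c)(1-\epsilon/2)L(t)$. This proves the first claim.

Next, $|A|\le L(t)/(\gamma M(t-s))=K/\|\theta(t-s)\|_\infty$, with $K=2/(\epsilon\gamma)$. Finally, $dM\ge M\,dt$ shows that $e^{\mu t}\|\theta(t)\|_\infty$ is nondecreasing. ∎

Call outcome $i$ a *leader* if $N_i=M$.

**Lemma 2.** *Let $\mu>\mu_T$. There is $K_1=K_1(\mu,T)$ such that, for every initial state and every nonempty set $A$, some schedule supported on $A$ makes all members of $A$ leaders while $L\le K_1|A|^{1+1/\mu}L_0$.*

*Proof.* Choose $j\in A$ that is not a leader, apply $u=e_j$ until it becomes one, and repeat. Write $r_i=N_i/M$. During such a stage, $\dot M=L/\sum_ir_i^a$. For $i\ne j$,

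$$\frac{dr_i}{d\log M}=r_i^a-r_i\le0,$$

and leaders remain leaders. Stage $l$ therefore has at least $l$ leaders. By (4),

$$\frac{dr_j}{d\log M}=r_j^a+\mu\sum_ir_i^a-r_j\ge\mu l+(1+\mu)r_j^a-r_j\ge\mu l-m>0.$$

Each stage ends, because $M\ge L/n$ would otherwise tend to infinity. There are at most $|A|$ stages, so at the end

$$\log\frac M{M(0)}\le\sum_{l=1}^{|A|}\frac1{\mu l-m}\le\frac1{\mu-m}+\frac{1+\log|A|}\mu.$$

The ratios $r_i$ outside $A$ never increase, so $N(A^c)\le L_0M/M(0)$. Also, $N(A)=|A|M\le|A|L_0M/M(0)$. Adding these bounds proves the lemma. ∎

### Proof of Theorem 1: lower bound

Let $\|\theta(0)\|_\infty\ge1/2$, and let $\epsilon$ be small. Take $A$ from Lemma 1, with $C\ge\max\{s,2K\}$. Then $x=p(A)\le P(Ce^{\mu t})$.

At time $t$, every schedule gives $\theta(A)\ge1-c-\epsilon$. A reordering also places human data $c(L(t)-L_0)x$ on $A$. Since $L_0/L(t)\le\epsilon/2$, it gives $\theta(A)\ge1-c+cx-2\epsilon$.

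By (1) and the uniform continuity of $\psi$, in either case $d_{\rm FR}(\theta(t),p)\ge F(x)-o(1)$ as $\epsilon\to0$, uniformly in $x$. Since $F$ is nonincreasing, the claim follows after decreasing $\epsilon$. ∎

### Proof of Theorem 1: upper bound

The schedule first equalizes the likely outcomes. It then introduces small differences between their counts, which the temperature amplifies into the desired distribution.

Fix $\epsilon<1/100$. We choose $\gamma$ small in terms of $\epsilon,\mu,T$, and then $C$ large in terms of these four quantities. It suffices to obtain error $F(P(k))+o(1)$, where $k=e^{\mu t}/C$ and the $o(1)$ vanishes with $\epsilon$, uniformly in $n,p,t$, and $\theta(0)$.

Choose units so that $L(t)=1$. Then $L_0=(Ck)^{-1-1/\mu}\le e^{-C}$.

**Step 0: the target.** Let $J=\lceil1/\epsilon\rceil$. The sets $\{i:\gamma^2h\le p_i<h\}$, for $h=\gamma^{2j}\epsilon/k$ and $0\le j<J$, are disjoint. Fix $h$ for which this set has $p$-mass at most $\epsilon$, and put

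$$A=\{i:p_i\ge h\},\qquad B=\{i:p_i<\gamma^2h\},\qquad x=1-p(B),\qquad b=\gamma h.$$

Then $|A|\le1/h$ and $p(A)\ge x-\epsilon$. Since $kh\le\epsilon$, we also have $x\ge p(A)\ge P(k)-\epsilon$.

If $x\le\sqrt\epsilon$, use $u\equiv p$. It gives $\theta(t)\ge c(1-L_0)p$, so the error is at most $\arccos\sqrt{c(1-L_0)}=F(0)+o(1)$. This suffices because $P(k)\le2\sqrt\epsilon$.

Assume now that $x>\sqrt\epsilon$, so $A$ is nonempty. Set $\nu=1$ for reordering and $\nu=1/\max\{c,1-x\}$ for selection. Define

$$w=1-c\nu(1-x),\qquad q=\frac wx\,p|_{B^c}+c\nu\,p|_B.$$

In both cases, $\nu(1-x)\le1$, $c\nu\le1$, and $w\ge\max\{x,1-c\}$. The equality case of (1) gives

$$d_{\rm FR}(q,p)=\psi(w)-\psi(x)=F(x).\tag{7}$$

For $i\in A$ and $0\le\rho\le\rho_0:=b^{1-a}$, let

$$Y_i(\rho)=\Big(\big((1-\epsilon)q_i\big)^{1-a}+\rho\Big)^{1/(1-a)}.$$

Since $(1-\epsilon)q_i\ge h/2$,

$$\big(1+(2\gamma)^{a-1}\big)^{1/(1-a)}\le Y_i(\rho_0)/b\le1.\tag{8}$$

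**Step 1: equalize the counts on $A$.** Apply Lemma 2, and let $L_1$ be the resulting dataset size. Since $hk\ge\epsilon\gamma^{2J}$, for large $C$ we have

$$\frac{|A|b/2}{L_1}\ge\frac{\gamma(Chk)^{1+1/\mu}}{2K_1}\ge\gamma^{-1-1/\mu}.$$

In particular, the common count on $A$ is below $b/2$. Apply the uniform input on $A$ until this count equals $b/2$. By the last display, this takes a time $t_1$ with $e^{-\mu t_1}\le\gamma$.

While $u$ is supported on $A$, the inequalities $N_j\le N_i$ for $i\in A$, $j\notin A$ are preserved. They imply $\tau(A^c)\le\theta(A^c)$, and

$$\frac d{dt}\theta(A^c)\le-\mu\,\theta(A^c),\qquad\frac d{dt}\frac{N_j}{N_i}\le-\mu\frac{u_i}{\theta_i}\,\frac{N_j}{N_i}.\tag{9}$$

Under the uniform input, $u_i\ge\theta_i$ on $A$. The step therefore ends with $\theta(A^c)\le\gamma$ and $N_j\le\gamma N_i$.

**Step 2: introduce the differences.** We move $N|_A$ along the segment from $(b/2,\dots,b/2)$ to $Y(\rho_0)$. Let $v$ be the direction of this segment, normalized to have sum one, and let $\hat\tau=\tau|_A/\tau(A)$.

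By (8), both $|A|v_i$ and $|A|\hat\tau_i$ tend to $1$ as $\gamma\to0$, uniformly over $i\in A$ and along the segment. For small $\gamma$ we thus have $(1+\mu)v\ge\hat\tau$. Consequently,

$$\mu u=(\tau(A)+\mu)\,v-\tau(A)\,\hat\tau$$

defines a probability vector $u$ supported on $A$. It gives $\dot N|_A=L(\tau(A)+\mu)v$, as required. By (9), the step ends with

$$N|_A=Y(\rho_0),\qquad N_j\le\gamma b\ \ (j\notin A),\qquad\theta(A)\ge\tfrac12,\qquad N(A)\le\gamma,\qquad L\le2\gamma.$$

**Step 3: amplify.** Apply

$$u=\big(1-\nu(1-x)\big)\hat\tau+\nu\,p|_B.$$

On $A$ we have $dN_i=\kappa N_i^a\,d\sigma$, where $\kappa\ge1$ may depend on time but not on $i$. Hence $N|_A=Y(\rho)$ throughout, with $d\rho=-(a-1)\kappa\,d\sigma$. Stop when $\rho=0$ or $L=1$, whichever occurs first. The clock $\sigma$ advances by at most $b^{1-a}/(a-1)$.

An outcome $j\notin A$ starts with count at most $\gamma b$. It receives at most $\gamma b$ human data, because $c\nu p_j\le\gamma b$ on $B$. Thus $N_j\le2\gamma b+\int N_j^a\,d\sigma$, and scalar comparison gives, for small $\gamma$,

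$$N_j\le\big((2\gamma b)^{1-a}-b^{1-a}\big)^{1/(1-a)}\le3\gamma b.$$

Since $N_i\ge b/2$ on $A$, it follows that $\tau(A^c)\le(6\gamma)^{a-1}/\theta(A)$.

Put $\zeta=2(1+\mu)(6\gamma)^{a-1}$, which tends to zero with $\gamma$. At $\theta(A)=(1-c)/2$, the derivative of $\theta(A)$ is at least $1/2-\zeta>0$. So $\theta(A)\ge(1-c)/2$ and $\tau(A^c)\le\zeta$ throughout the step. Therefore

$$\frac{dN(A)}{dL}=w-(1-c)\tau(A^c)\in[(1-\zeta)w,\ w].\tag{10}$$

As $N(A)\le(1-\epsilon)w$, this yields $L\le2\gamma+(1-\epsilon)/(1-\zeta)<1$ for small $\gamma$. The step thus ends at $\rho=0$, with $N|_A=(1-\epsilon)q|_A$.

Moreover, $q(A)\ge(1-\sqrt\epsilon)w$. By (10), the dataset grows during this step by at least

$$(1-\epsilon)(1-\sqrt\epsilon)-(1+\mu)\gamma\ge1-3\sqrt\epsilon.$$

On $B$ we have $dH=q\,dL$. We conclude that

$$N\ge(1-3\sqrt\epsilon)\,q\quad\text{on }A\cup B.\tag{11}$$

**Step 4: release the remaining human data.** For selection, use any input until $L=1$. For reordering, we must check that no outcome has exceeded its quota $c(1-L_0)p_i$. This is immediate outside $A$, where $u_i\le p_i$ at all times.

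An outcome $i\in A$ received at most $b\le\gamma p_i$ human data before Step 3. By (10), the human share of its growth in Step 3 was at most $cx/((1-\zeta)w)$. Hence

$$H_i\le\Big(\gamma+c\,\frac{1-\epsilon}{1-\zeta}\Big)p_i\le c(1-L_0)p_i$$

for small $\gamma$ and large $C$. The vector $c(1-L_0)p-H$ is therefore nonnegative, with total $c(1-L)$. Use its normalization as a constant input until $L=1$. The resulting schedule is a reordering.

Counts never decrease, so (11) holds for $\theta(t)=N(t)$. Since $q(A\cup B)\ge1-\sqrt\epsilon$,

$$\cos d_{\rm FR}(\theta(t),q)\ge(1-3\sqrt\epsilon)^{1/2}(1-\sqrt\epsilon).$$

The triangle inequality, (7), and $x\ge P(k)-\epsilon$ give error at most $F(P(k))+o(1)$. ∎

### Proof of Theorem 2

Suppose first that $\mu\le\mu_T$, and write $y=\theta_n$. Since $\sum_{i<n}\theta_i^a\le(1-y)^a$, every schedule satisfies

$$\dot y\ge f(y):=\frac{y^a}{y^a+(1-y)^a}-(1+\mu)y.$$

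By (4),

$$f\Big(\frac1{1+r_*}\Big)=\frac{m-\mu}{(1+r_*^a)(1+r_*)}\ge0.$$

The function $f$ is Lipschitz on $[0,1]$ and $y(0)=1$. Scalar comparison gives $y(t)\ge1/(1+r_*)$ for all $t$.

Now let $\mu>\mu_T$. We track the reordering constraint with $z=(H-c(L-L_0)p)/L$. This vector has sum zero and satisfies

$$\dot z=-(1+\mu)z+\mu(u-p),\qquad z(0)=0.$$

We must steer $(\theta,z)$ to $(p,0)$. Let $\bar p$ be the uniform distribution and $\bar z=c(\bar p-p)$. Then $(\bar p,\bar z)$ is an equilibrium for the interior input $u=\bar p$.

We use the linear test for controllability [11, Theorem 3.8]: if a $C^1$ system has a controllable linearization at an equilibrium, then any two states sufficiently near it can be joined using inputs in any prescribed neighborhood of the equilibrium input. On vectors of sum zero, $D\tau(\bar p)=aI$. The linearization therefore consists of $n-1$ copies of the pair

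$$\begin{pmatrix}a-1-\mu&0\\0&-1-\mu\end{pmatrix},\qquad\begin{pmatrix}\mu\\\mu\end{pmatrix},$$

which is controllable because the eigenvalues differ. Let $U$ be the resulting neighborhood of $(\bar p,\bar z)$.

To reach $U$, apply Lemma 2 with $A=\{1,\dots,n\}$, which gives $\theta=\bar p$. Then hold $u=\bar p$, so that $z\to\bar z$.

It remains to find a point of $U$ from which $(p,0)$ is reachable. Under the feedback $u=\tau(\theta)$, the relation $z=c(\theta-p)$ is invariant, since $z-c(\theta-p)$ solves $\dot\chi=-(1+\mu)\chi$. The same feedback moves the counts along the curve $N_i=(p_i^{1-a}+\rho)^{1/(1-a)}$, from any $\rho>0$ to $\rho=0$ in finite time. As the initial $\rho$ tends to infinity, the corresponding initial state $(\theta,c(\theta-p))$ tends to $(\bar p,\bar z)$, so it eventually lies in $U$. Concatenating the three pieces completes the proof. ∎

### Proof of Proposition 2

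Take $s$ and $K$ from Lemma 1 with accuracy $\epsilon'$. Since $\|\theta\|_\infty\in[1/n,1]$, there are arbitrarily large $t$ with $\|\theta(t)\|_\infty\le2\|\theta(t-s)\|_\infty$. At such a time, the set from Lemma 1 satisfies $|A|\,\|\theta\|_\infty\le2K$ and $\theta(A^c)\le c+\epsilon'$. Since $p_i\le\omega(p)/i$,

$$\cos d_{\rm FR}(\theta,p)\le\sqrt{\|\theta\|_\infty}\sum_{i=1}^{|A|}\sqrt{\frac{\omega(p)}i}+\sqrt{\theta(A^c)}\le2\sqrt{2K\omega(p)}+\sqrt{c+\epsilon'}.$$

Choose $\epsilon'$ and then $\omega_0$ small, and recall that $\arccos\sqrt c=\arctan\mu^{-1/2}$. For the last claim, $u\equiv p$ gives $\theta(t)\ge c(1-e^{-(1+\mu)t})p$. ∎

## V. Conclusion

Once the order of the human data can be chosen, the ratio needed to undo collapse is the constant $\mu_T<1-T$, in every dimension. The cost of high dimension appears in the recovery time. After a collapse, almost all synthetic data at time $t$ lie on $O(e^{\mu t})$ outcomes, and this fact determines the optimal Fisher-Rao error for every human distribution.

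Our schedules use the initial state and require the human corpus to be available in advance. We have not optimized the dependence of $C$ on $\epsilon$. The best performance of schedules that do not know the initial state remains open.

## References

[1] I. Shumailov et al., "AI models collapse when trained on recursively generated data," *Nature*, vol. 631, 2024.

[2] M. Marchi, S. Soatto, P. Chaudhari, and P. Tabuada, "Heat death of generative models in closed-loop learning," arXiv:2404.02325.

[3] B. Gharesifard and P. Tabuada, "Preventing model collapse when training LLMs with synthetic data," 2025.

[4] M. Marchi, J. P. Silvestre, B. Gharesifard, and P. Tabuada, "Preventing model collapse: A Fisher-Rao perspective on the dynamics of training with synthetic data," arXiv:2609.18878.

[5] T. Gottfried and S. Grosskinsky, "Wages and capital returns in a generalized Pólya urn," arXiv:2401.17688.

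[6] M. Hardt, "Retraining seeks stable signals," arXiv:2607.15623.

[7] R. Turgeman and T. Tirer, "Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation," arXiv:2611.00259.

[8] J. Li and D. Zou, "Learning with synthetic data via SGD in high-dimensional linear regression," arXiv:2609.09572.

[9] K. Amin et al., "Escaping collapse: The strength of weak data for large language model training," arXiv:2502.08924.

[10] B. Davis, "Reinforced random walk," *Probability Theory and Related Fields*, vol. 84, 1990.

[11] J.-M. Coron, *Control and Nonlinearity*. American Mathematical Society, 2007.

## Appendix: Auxiliary Lemma on Perturbations

Our schedules pass through exact ties, which are unstable. We show here that errors are nevertheless amplified only polynomially. Set $L_0=1$ and $G=nL(t)$. Theorem 1 gives error at most $\epsilon$ at $t=\max\{C,\mu^{-1}\log(Cn)\}$, and up to that horizon $G$ is polynomial in $n$.

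**Lemma 3.** *Let $N$ solve (3) on $[0,t]$. Let $\tilde N$ be a continuous, nonnegative, nowhere zero path satisfying*

$$\tilde N(s)=N(0)+\int_0^sL\big(\tau(\tilde N)+\mu u\big)+E(s),\qquad\|E(s)\|_1\le\xi.$$

*If $\xi G^{6a}<T/n$, then $\|\tilde N-N\|_1\le\xi G^{6a}$ on $[0,t]$.*

*Proof.* Put $g=\|\tilde N-N\|_1$. While $g\le M/a$,

$$\|\tau(\tilde N)-\tau(N)\|_1\le\frac{2\|\tilde N^a-N^a\|_1}{\|N^a\|_1}\le\frac{6aM^{a-1}}{\|N^a\|_1}\,g,\tag{12}$$

because $(1+1/a)^{a-1}<3$. By (6), $g\le\xi+6a\int g\,d\log M$. Grönwall's inequality gives $g\le\xi(M/M(0))^{6a}\le\xi G^{6a}$. This is less than $T/n\le M/a$, so the estimate extends to all of $[0,t]$ by continuity. ∎

*Training error.* The perturbation in [4] satisfies $\|\varepsilon\|_\infty\le\eta$ and preserves the simplex. It contributes $E=\int L\varepsilon$, so we may take $\xi=\eta G$. If $\eta<TG^{-6a-2}$, the final distribution changes by at most $1/G$ in $\ell^1$.

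*Sampling noise.* Start from $\ell_0\ge G^{12a+5}$ samples, and add fixed numbers $\alpha$ of synthetic and $\mu\alpha$ of human samples per round. Let $\tilde N$ be the counts divided by $\ell_0$, interpolated linearly in $L$. To follow a prescribed schedule, assign each human sample to the outcome furthest behind its prescribed count. No outcome then exceeds that count by more than one sample.

Rounding and, by (12), interpolation contribute $O(G/\ell_0)$ to $\|E\|_1$. The remaining error is a martingale. By Doob's $L^2$ inequality, its maximal $\ell^1$ norm has expectation $O(\sqrt{G/\ell_0})=O(G^{-6a-2})$. Apply Markov's inequality and Lemma 3 with $\xi=TG^{-6a-1}/2$. With probability $1-O(1/G)$, the sampled distribution stays within $1/G$ of the solution of (2) in $\ell^1$.

Since $1-\cos d_{\rm FR}(x,y)\le\frac12\|x-y\|_1$, both effects change the Fisher-Rao error by $O(G^{-1/2})$.
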